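# Learning Log-Concave Markov Networks without Condition Number Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of recovering the graph of a continuous, non-Gaussian Markov network from independent samples. The factors are log-concave, smooth and of bounded size, but otherwise unknown. The variables are unbounded and their covariance matrix may be arbitrarily ill-conditioned. In loose analogy with the analysis of pairwise normalizable Gaussian models by Cseke and Heskes (2008), we describe each factor in terms of the moment parameters of its own marginal and bound it independently of the rest of the network. This gives a polynomial-time estimator that recovers the graph on $N$ variables from $O(d\kappa^{-2}\log N)$ samples, plus a polynomial in $d/\kappa$ that does not depend on $N$. Here $d$ bounds the number of factors per variable and $\kappa$ is the smallest normalized mean interaction along an edge. The leading term is optimal in $\kappa$ and $N$. Edges whose interaction averages to zero can also be recovered with logarithmically many samples.

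## 1 Introduction

Finding the graph of a Markov network from samples is a basic task of unsupervised learning. One would like to solve it in polynomial time, with a number of samples that is logarithmic in the number $N$ of variables. For Ising models with bounded degree and bounded interactions this is possible however strong the long-range correlations are (e.g., Bresler, 2015; Klivans and Meka, 2017). Continuous models have an additional difficulty. Already in a random walk, the marginal variance of a variable can exceed its conditional variance by a factor of order $N$. The eigenvalue and incoherence conditions behind the standard methods (e.g., Meinshausen and Bühlmann, 2006) exclude such models.

For Gaussian models much of this difficulty has been overcome. Let $d$ be the maximal degree and $\kappa$ the smallest absolute partial correlation along an edge. Order $\kappa^{-2}\log N$ samples are necessary (Wang et al., 2010). Misra et al. (2020) showed that $O(d\kappa^{-2}\log N)$ samples suffice for every condition number, using a search that takes time $N^{O(d)}$. Kelner et al. (2020) gave polynomial-time algorithms that use $O(d\kappa^{-2}\log(1/\kappa)\log N)$ samples for attractive models and $O(d\kappa^{-4}\log N)$ samples for walk-summable, or pairwise normalizable, models. Their work is the closest to ours. They use electrical arguments to show that, after conditioning on one well chosen variable, the regression vector has a small $\ell_1$ norm. All of these upper bounds rely on the linearity of Gaussian regression.

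Much less is known beyond the Gaussian case. Liu et al. (2009) treat Gaussians whose coordinates have been transformed. The guarantees for exponential families (e.g., Yang et al., 2015; Lin et al., 2016; Yu et al., 2020) and for nonparametric factors (Janofsky, 2015; Sun et al., 2015) assume incoherence or eigenvalue bounds. Shah et al. (2021) avoid incoherence, but they need bounded variables and a known finite basis, and their bound is exponential in the degree. Ren et al. (2021) pose the problem for unbounded variables and support their estimator numerically. To our knowledge it has remained open whether networks with unknown non-Gaussian factors and unbounded variables can be learned from logarithmically many samples without a condition number bound. The obstacle is that an unknown function apparently has to be learned on a domain that grows with $N$.

We settle this question for smooth log-concave factors, using local bounds that have a parallel in approximate inference. Cseke and Heskes (2008) wrote the Gaussian Bethe free energy in terms of the moments of the pair marginals and bounded it edge by edge. They found that pairwise normalizability marks the threshold up to which such local bounds work. Our bounds apply to non-Gaussian factors. In the coordinates given by the mean and covariance of its own marginal, the gradient of a factor can be approximated with a number of coefficients that does not depend on $N$. A convex program then finds the graph. The resulting coefficient of $\log N$ has the same order as in the Gaussian exhaustive search of Misra et al. (2020), and a smaller order than in both polynomial-time bounds of Kelner et al. (2020).

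## 2 Background

We consider probability densities on $\mathbb R^N$ of the form

$$p(\mathbf x)\propto e^{-U(\mathbf x)},\qquad U(\mathbf x)=\sum_{e\in\mathcal E}V_e(\mathbf x_e).\qquad(1)$$

Here $\mathcal E$ is an unknown family of distinct sets of at most $q$ variables, and every variable lies in at most $d$ of them. The number $q\ge2$ is fixed, and $q=2$ gives the pairwise models. Each $V_e$ is an unknown convex, twice continuously differentiable function. Two variables are adjacent if they lie in a common set $e$. Throughout, $C$ and $c$ denote positive constants that depend only on $q$.

Let $L_{ei}=\sup\partial_i^2V_e$. We assume that upper bounds $L_i\ge\sum_{e\ni i}L_{ei}$ are given, and return to the case of unknown $L_i$ at the end of Section 3. After replacing $x_i$ by $\sqrt{L_i}\,x_i$ we have

$$\sum_{e\ni i}L_{ei}\le1\quad\text{for all } i.\qquad(2)$$

No lower bound on the curvature is assumed.

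Write $s_i=\partial_iU$. A log-concave density decays exponentially and $\nabla U$ grows at most linearly. Therefore

$$E[\partial_kf]=E[fs_k]\qquad(3)$$

whenever $f$ and $\partial_kf$ have polynomial growth. In particular $E[s_k]=0$ and $E[s_k^2]\le1$.

The variables $x_i$ and $x_j$ are conditionally independent given the others exactly when $\partial_i\partial_jU\equiv0$ (e.g., Morrison et al., 2017). We use two measures of the strength of an edge,

$$J_{ij}=E[\partial_i\partial_jU]=E[s_is_j],\qquad\gamma_{ij}=E[\zeta_{ij}^2]^{1/2},\quad\text{where }\zeta_{ij}=s_i-E[s_i\mid\mathbf x_{\setminus j}].$$

The second is zero only under conditional independence. The first has this property when the mixed derivative does not change sign, as for all pair factors $\phi(ax_i+bx_j)$ with convex $\phi$. Since $E[s_j\mid\mathbf x_{\setminus j}]=0$, we have $|J_{ij}|=|E[\zeta_{ij}s_j]|\le\gamma_{ij}\le1$. For a Gaussian model $\mathbf J$ is the information matrix. If it has unit diagonal, both $|J_{ij}|$ and $\gamma_{ij}$ equal the absolute partial correlation.

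Consider such a Gaussian model, with $\mathbf J=\mathbf I+\mathbf R$. The covariances enter the energy term of the Bethe free energy through $\frac12\mathrm{Tr}(\mathbf J\boldsymbol\Sigma)$. If each pair covariance is constrained only by the standard deviations $\boldsymbol\sigma$, the smallest value of this term is $\frac12\boldsymbol\sigma^T(\mathbf I-|\mathbf R|)\boldsymbol\sigma$. This is the quadratic form in the lower bound of Cseke and Heskes (2008), who showed that the free energy is bounded below if $\lambda_{max}(|\mathbf R|)<1$ and unbounded if $\lambda_{max}(|\mathbf R|)>1$.

In the first case the model is pairwise normalizable (Malioutov et al., 2006), and $\mathrm{Tr}(\mathbf J\boldsymbol\Sigma)$ splits into non-negative local terms. At the true covariance these terms add up to $N$, no matter how large the variances are. This is the feature that we generalize. Convexity of the $V_e$ takes the place of pairwise normalizability, as suggested for message passing by Moallemi and Van Roy (2009).

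We need four standard facts.

(F1) Marginals of log-concave functions are log-concave. If non-negative functions satisfy $f_0(\frac{\mathbf x+\mathbf y}2)^2\ge f_1(\mathbf x)f_2(\mathbf y)$ for all $\mathbf x,\mathbf y$, then $(\int f_0)^2\ge\int f_1\int f_2$ (Prékopa, 1973).

(F2) Let $\mathbf z$ be log-concave in dimension at most $q$, with covariance between $\frac12\mathbf I$ and $2\mathbf I$. Then its density is at least $c$ on the ball of radius $2c$ around its mean, and $\Pr(|\mathbf z-E\mathbf z|>t)\le Ce^{-ct}$ (Lovász and Vempala, 2007, Section 5).

(F3) Suppose $E[e^{tY}]\le e^{t^2}$ and $E[e^{tY'}]\le e^{t^2}$ for all $t$. Then $E[Y^2]\le2$ and $E[e^{Y^2/8}]\le\sqrt2$. For $0<\eta\le1$, the average of $m$ independent copies of $YY'$ is within $C\eta$ of its mean with probability at least $1-2e^{-m\eta^2}$ (e.g., Vershynin, 2018, Chapter 2).

(F4) Let $D_V(\mathbf y,\mathbf x)=V(\mathbf y)-V(\mathbf x)-\nabla V(\mathbf x)^T(\mathbf y-\mathbf x)$. If $V$ is convex and $\partial_i^2V\le L$, then

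$$(\partial_iV(\mathbf y)-\partial_iV(\mathbf x))^2\le2L\,D_V(\mathbf y,\mathbf x).\qquad(4)$$

Indeed, $D_V(\cdot,\mathbf x)$ stays non-negative when $y_i$ is decreased by $t$. Thus $D_V(\mathbf y,\mathbf x)-t(\partial_iV(\mathbf y)-\partial_iV(\mathbf x))+\frac12Lt^2\ge0$ for all $t$.

## 3 Main results

We first bound each factor by a quantity that involves only its own marginal. We then define the estimator, bound its approximation error and its stochastic error, and combine the two.

Define the local energies and the centered derivatives of the factors by

$$\ell_e=E\big[(\mathbf x_e-E\mathbf x_e)^T\nabla V_e(\mathbf x_e)\big],\qquad g_{ei}=\partial_iV_e-E[\partial_iV_e].$$

Since $E[s_i]=0$, we have $s_i=\sum_{e\ni i}g_{ei}$. For quadratic factors the $\ell_e$ are the local terms of $\mathrm{Tr}(\mathbf J\boldsymbol\Sigma)$.

**Property 1.** *We have $0\le\ell_e\le q$, $\ \sum_e\ell_e=N$ and $E[g_{ei}^2]\le L_{ei}\ell_e$.*

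*Proof:* If $\mathbf y$ is an independent copy of $\mathbf x$, then

$$\ell_e=E[D_{V_e}(\mathbf y_e,\mathbf x_e)]\ge0.\qquad(5)$$

Taking expectations in (4) gives $2E[g_{ei}^2]\le2L_{ei}\ell_e$. By (3), $\sum_e\ell_e=\sum_kE[(x_k-Ex_k)s_k]=N$.

Since $U-V_e$ is convex, (F1) shows that the marginal density of $\mathbf x_e$ is $e^{-V_e-W}$ with $W$ convex. Let $\boldsymbol\mu=E\mathbf x_e$. Integration by parts gives

$$|e|=\ell_e+E[(\mathbf x_e-\boldsymbol\mu)^T\nabla W(\mathbf x_e)].$$

The last term equals $E[(\mathbf x_e-\boldsymbol\mu)^T(\nabla W(\mathbf x_e)-\nabla W(\boldsymbol\mu))]$, which is non-negative. ∎

For a Gaussian free field, $\sum_e\ell_e=N$ is Foster's (1949) theorem on effective resistances. The load of node $i$, defined as $\tau_i=\sum_{e\ni i}\ell_e$, satisfies

$$\tau_i\le qd,\qquad\frac1N\sum_i\tau_i\le q.\qquad(6)$$

The next property follows from an argument of Maurey (1991), with (4) in place of strong convexity.

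**Property 2.** *Let $V$ be the sum of some of the $V_e$, let $\partial_i^2V\le L$, and put $g=\partial_iV-E[\partial_iV]$. Then $E[e^{tg}]\le e^{Lt^2}$ for all $t$. The same holds if both expectations are conditional on $\mathbf x_{\setminus j}$.*

*Proof:* We may assume $L>0$. Let $\mathbf z=(\mathbf x+\mathbf y)/2$. By the convexity of $U-V$ and (4),

$$U(\mathbf x)+U(\mathbf y)-2U(\mathbf z)\ge D_V(\mathbf x,\mathbf z)+D_V(\mathbf y,\mathbf z)\ge\frac{(g(\mathbf x)-g(\mathbf y))^2}{4L}\ge t(g(\mathbf x)-g(\mathbf y))-Lt^2.$$

Hence (F1) applies to $f_1=e^{tg}p$, $f_2=e^{-tg}p$ and $f_0=e^{Lt^2/2}p$. It gives $E[e^{tg}]E[e^{-tg}]\le e^{Lt^2}$, and $E[e^{-tg}]\ge1$ by Jensen's inequality. For the conditional statement, apply the same argument on a line parallel to the $j$th axis. ∎

Taking $V=U$ shows that (F3) applies to all $s_i$ and $\zeta_{ij}$. Taking for $V$ the sum of the factors that contain both $i$ and $j$ gives $\gamma_{ij}^2\le2\sum_{e\ni i,j}L_{ei}$. Therefore

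$$\sum_{j\ne i}\gamma_{ij}^2\le2q.\qquad(7)$$

We now define the estimator. Given an accuracy $\eta\in(0,\frac14]$ and a failure probability $\delta\in(0,\frac12)$, put

$$\Lambda=\log(d/\eta),\qquad B=C_0\sqrt\Lambda,\qquad\rho=B^2\sqrt d,\qquad M=\lceil dB^5/\eta\rceil,$$

where $C_0$ is a sufficiently large constant.

We set aside $T=\lceil\log_2(2N^q/\delta)\rceil$ blocks of $m_0$ samples each, where $m_0$ is a large constant. For each set $a$ of at most $q$ variables and each block $b$, we define the *moment coordinates* $\mathbf z=\mathbf A^{-1}(\mathbf x_a-\hat{\boldsymbol\mu})$. Here $\hat{\boldsymbol\mu}$ is the sample mean of $\mathbf x_a$ in the block, and $\mathbf A$ is the Cholesky factor of its sample covariance.

The block is *good* for $a$ if, under $p$, we have $|E\mathbf z|\le1$ and $\frac12\mathbf I\preceq\mathrm{Cov}(\mathbf z)\preceq2\mathbf I$. This event is invariant under affine changes of $\mathbf x_a$, so in computing its probability we may assume that $\mathbf x_a$ has identity covariance. Its fourth moments are then bounded by (F2). By Chebyshev's inequality, each block is good with probability at least $\frac12$. The algorithm does not need to know which blocks are good.

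Let $\mathcal H_{ab}$ be the space of real trigonometric polynomials in $\mathbf z$ with frequencies $\pi\mathbf k/\rho$, where $\mathbf k$ is an integer vector and $\|\mathbf k\|_\infty\le M$. It has dimension at most $n_0=(2M+1)^q$ and is closed under differentiation. Let $|f|_*$ be twice the maximum of $|f|$ on a regular grid with $7qM$ points per period in each direction. Bernstein's inequality for trigonometric polynomials gives $\|f\|_\infty\le|f|_*\le2\|f\|_\infty$. The symbol $\partial_k$ always refers to the original variable $x_k$.

Let $\hat E$ be the average over $m$ further samples, and let $\|f\|_m^2=\hat E[f^2]$. A *candidate* for node $i$ is a family of functions $f_{ab}\in\mathcal H_{ab}$, indexed by the sets $a\ni i$ and the blocks $b$, such that

$$\sum_{a,b}|\partial_kf_{ab}|_*\le4\quad\text{for all }k.\qquad(8)$$

We write $f$ both for the family and for its sum. Over all candidates we minimize

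$$Q_i(f)=\hat E\big[\tfrac12f^2-\partial_if\big]+2C_1\eta P(f),\qquad P(f)=\sum_{a,b}\Big(\|f_{ab}\|_m+\frac{|f_{ab}|_*}\rho\Big),\qquad(9)$$

where $C_1$ is the constant in Lemma 2 below. This is score matching (Hyvärinen, 2005) with a penalty of the kind used for sparse additive models (Ravikumar et al., 2009).

Problem (9) is a second-order cone program. Since $Q_i(0)=0$ and $Q_i\ge-4+2C_1\eta P$, the search can be confined to coefficients of size $C\rho/\eta$. A candidate $\hat f_i$ within $\eta$ of the minimum can thus be found in time polynomial in $N^q$, $n_0$ and the length of the data.

From the solutions we form two statistics. The first is

$$\hat J_{ij}=\hat E\big[\partial_j\hat f_i+\partial_i\hat f_j-\hat f_i\hat f_j\big].\qquad(10)$$

It is a one-step correction in the sense of Bickel and Ritov (1988). For linear $\hat f_i$ it has the form of the debiased precision matrix of Janková and van de Geer (2015). The second statistic, $\Delta_{ij}$, is the increase in the minimum of $Q_i$ when all sets $a\ni j$ are forbidden, with both minima computed to within $\eta$.

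The first lemma is the central step. It shows that the spaces $\mathcal H_{eb}$ are rich enough, although their dimension depends neither on $N$ nor on the variances.

**Lemma 1** *Let $i\in e\in\mathcal E$, write $g=g_{ei}$ and $L=L_{ei}$, and let $b$ be good for $e$. There is a function $\tilde g\in\mathcal H_{eb}$, depending only on the model and the block, such that*

$$\|\tilde g\|_\infty\le2B\sqrt L,\qquad\|\partial_k\tilde g\|_\infty\le\sqrt{LL_{ek}}+\sqrt{L/d}\quad(k\in e).\qquad(11)$$

*Moreover, with probability at least $1-3e^{-m\eta^2}$,*

$$\|\tilde g-g\|_m^2\le CL\Big(\frac{\eta\ell_e}{\sqrt d}+\Lambda\eta^2\Big),\qquad\|\tilde g\|_m^2\le CL(\ell_e+\Lambda\eta^2).\qquad(12)$$

*Proof:* If $L=0$, then $g=0$ by Property 1, so assume $L>0$. We regard $g$ and $V=V_e$ as functions of $\mathbf z$, which does not change $D_V$. Put $\mathbf z_0=E\mathbf z$, $h=\eta/\sqrt d$ and $\omega=h/B^2$.

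We call a quantity *negligible* if it is at most $e^{-cB^2}$ times a fixed polynomial in $B$, $\rho$ and $1/\omega$. These three numbers are at most $C_0^2(d/\eta)^2$, while $e^{-cB^2}=(\eta/d)^{cC_0^2}$. For large $C_0$, every negligible quantity below is therefore at most $(\eta/d)^2$.

*Construction.* Let $\bar g$ be $g$ clipped to $[-B\sqrt L,B\sqrt L]$. Let $\chi$ be a $(2/\rho)$-Lipschitz function with values in $[0,1]$ that equals 1 for $|\mathbf z|\le\rho/2$ and 0 for $|\mathbf z|\ge\rho$. On the cube $[-\rho,\rho]^{|e|}$ define

$$u(\mathbf z)=\chi(\mathbf z)\,\bar g\big((1-h)\mathbf z+h\mathbf z_0\big),$$

and extend $u$ periodically. Let $v(\mathbf z)=E_{\boldsymbol\xi}[u(\mathbf z+\omega\boldsymbol\xi)]$, where $\boldsymbol\xi$ is standard normal. Finally, let $\tilde g$ be the Fourier series of $v$ truncated to $\|\mathbf k\|_\infty\le M$.

The Fourier coefficients of $v$ are at most $B\sqrt L\exp(-\pi^2\omega^2|\mathbf k|^2/2\rho^2)$ in absolute value, and $\omega M/\rho\ge B$. Summing over the omitted frequencies bounds $\tilde g-v$ and its $\mathbf z$-gradient uniformly by $CB\sqrt L\,(\rho/\omega)^{q+1}e^{-B^2}$. This is $\sqrt L$ times a negligible quantity.

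*Uniform bounds.* The first part of (11) is now clear. By (3), the constant vector $\partial_k\mathbf z$ equals $E[(\mathbf z-\mathbf z_0)s_k]$, so its length is at most $\sqrt2$. Convexity gives $|\partial_kg|=|\partial_k\partial_iV|\le\sqrt{LL_{ek}}$.

Clipping, contraction towards $\mathbf z_0$, periodic extension and averaging over translations do not increase the Lipschitz constant in $x_k$. The cutoff adds at most $2\sqrt2B\sqrt L/\rho\le\frac12\sqrt{L/d}$ to it, and the truncation adds at most another $\frac12\sqrt{L/d}$. This proves (11).

*Mean square error.* The function $\Phi(\mathbf y)=E[D_V(\mathbf y,\mathbf z)]$ is convex and non-negative. By (5), its mean under the law of $\mathbf z$ is $\ell_e$. Let $c$ be as in (F2) and let $|\mathbf y-\mathbf z_0|\le c$. Then $\Phi(\mathbf y)$ is at most the average of $\Phi$ over the ball of radius $c$ around $\mathbf y$, and on that ball the density is at least $c$. Hence $\Phi(\mathbf y)\le C\ell_e$. Using (4) and then the convexity of $D_V(\cdot,\mathbf z)$, we get

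$$E\big[\big(g((1-h)\mathbf z+h\mathbf y)-g(\mathbf z)\big)^2\big]\le2L\,E\big[D_V((1-h)\mathbf z+h\mathbf y,\mathbf z)\big]\le2Lh\,\Phi(\mathbf y)\le CLh\ell_e.$$

The same bound holds for $\bar g$, because clipping is a contraction.

If $|\mathbf z|\le\rho/4$ and $|\boldsymbol\xi|\le B$, then $u(\mathbf z+\omega\boldsymbol\xi)=\bar g((1-h)\mathbf z+h\mathbf y)$ with $\mathbf y=\mathbf z_0+(1-h)\boldsymbol\xi/B^2$, and $|\mathbf y-\mathbf z_0|\le1/B\le c$. The complementary event has negligible probability by (F2), and on it the squared error is at most $4B^2L$. Jensen's inequality in $\boldsymbol\xi$ and the truncation bound give

$$E[(\tilde g-\bar g)^2]\le CL(h\ell_e+\eta^2).$$

*Empirical error.* If $0\le Y\le K$, then $E[e^{Y/K}]\le e^{2E[Y]/K}$. By Markov's inequality, $\hat E[Y]\le2E[Y]+K\eta^2$ except with probability $e^{-m\eta^2}$. We apply this to $(\tilde g-\bar g)^2$ and to $\bar g^2$, with $K=9B^2L$. Note that $E[\bar g^2]\le L\ell_e$ by Property 1.

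For the clipped part, Property 2 and (F3) give

$$E\big[e^{(g-\bar g)^2/16L}\big]\le1+e^{-B^2/16}E\big[e^{g^2/8L}\big]\le e^{\eta^2}.$$

Thus $\|g-\bar g\|_m^2\le32L\eta^2$ except with probability $e^{-m\eta^2}$. The triangle inequality yields (12). ∎

The stochastic error is measured by the linear functionals

$$\nu_k(f)=\hat E[\partial_kf-fs_k],$$

which have mean zero by (3). We bound them directly in terms of empirical norms. This is why no restricted eigenvalue condition is needed.

**Lemma 2** *There is a constant $C_1$ such that, for any fixed blocks, the following hold with probability at least $1-CN^{q+2}T(3\rho/\eta)^{n_0}e^{-m\eta^2}$.*

(a) *The empirical means of all $s_is_j$, $s_i\zeta_{ij}$ and $\zeta_{ij}^2$ are within $C\eta$ of their expectations.*

(b) *Every candidate $f$ satisfies $|\nu_k(f)|\le C_1\eta(P(f)+4)$ for all $k$.*

(c) *Every candidate $f$ that uses no set containing $j$ satisfies $|\hat E[f\zeta_{ij}]|\le C_1\eta P(f)$ for all $i\ne j$.*

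*Proof:* Part (a) follows from (F3). It implies $\hat E|s_k|\le C$ and $\hat E|\zeta_{ij}|\le C$.

For (b) we use a change of variables, as in arguments of Mermin–Wagner type. Fix $k$ and $f\in\mathcal H_{ab}$ with $\|\partial_kf\|_\infty\le1$. The map that replaces $x_k$ by $x_k+\eta f(\mathbf x)$ is a bijection with Jacobian $1+\eta\partial_kf$. By (2) it increases $U$ by at most $\eta fs_k+\frac12\eta^2f^2$. Since $p$ integrates to one and $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$, we obtain

$$E\exp\big\{\eta(\partial_kf-fs_k)-\eta^2\big(f^2+(\partial_kf)^2\big)\big\}\le1.\qquad(13)$$

Multiplying over the samples and applying Markov's inequality shows that

$$\nu_k(f)\le\eta(2+\|f\|_m^2)\qquad(14)$$

except with probability $e^{-m\eta^2}$.

Give $\mathcal H_{ab}$ the norm $\|f\|_\circ=\|f\|_\infty/\rho+\|\partial_kf\|_\infty$. Its unit ball contains an $(\eta/\rho)$-net of at most $(3\rho/\eta)^{n_0}$ points. Assume that (14) holds on this net.

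If $\|f\|_m+\|f\|_\circ\le1$, the nearest net point $f'$ satisfies $\|f-f'\|_\infty\le\eta$ and $\|\partial_k(f-f')\|_\infty\le\eta$. Hence $\|f'\|_m\le2$ and

$$\nu_k(f)\le6\eta+\eta(1+\hat E|s_k|)\le C_1\eta.$$

By symmetry and homogeneity, $|\nu_k(f)|\le C_1\eta(\|f\|_m+\|f\|_\circ)$ on all of $\mathcal H_{ab}$. Summing over the components of a candidate and using (8) proves (b).

If $j\notin a$ and $f\in\mathcal H_{ab}$, the conditional form of Property 2 gives $E\exp\{\eta f\zeta_{ij}-\eta^2f^2\}\le1$. With this in place of (13), the same net argument with $k=j$ proves (c), because $\partial_jf=0$. A union bound over the indices, the at most $N^qT$ spaces and their nets gives the stated probability. ∎

We can now bound the errors of both statistics. Put

$$\varepsilon_i=\eta\sqrt{1+\tau_i}+d\Lambda\eta^2.$$

**Theorem** *Let $p$ be a model of the form (1) with convex factors satisfying (2), and let*

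$$m\ge C\eta^{-2}\Big(\log\frac N\delta+\Big(\frac{d\Lambda^3}\eta\Big)^q\Big).$$

*With probability at least $1-\delta$, the following statements hold for all $i$ and $j$.*

(1) $|\hat J_{ij}-J_{ij}|\le C(\varepsilon_i+\varepsilon_j)$.

(2) *If $i\ne j$ are not adjacent, then $\Delta_{ij}\le C\varepsilon_i$.*

(3) *If $i\ne j$, then $\Delta_{ij}\ge\frac12\gamma_{ij}^2-C\varepsilon_i$.*

*Proof:* Every $e\in\mathcal E$ has a good block, except with probability $N^q2^{-T}\le\delta/2$. Condition on the blocks and choose a good one for each $e$. Since $n_0\log(3\rho/\eta)\le C(d\Lambda^3/\eta)^q$, the conclusions of Lemma 2, and those of Lemma 1 for all $i\in e\in\mathcal E$, hold except with probability $\delta/2$. The rest of the proof is deterministic.

Let $\tilde f_i$ consist of the approximations $\tilde g$ of the functions $g_{ei}$, $e\ni i$. By (2), (11) and the Cauchy–Schwarz inequality, their derivatives $\partial_k$ have supremum norms that add up to at most 2. Thus $\tilde f_i$ satisfies (8). Summing (11) and (12) over $e\ni i$ in the same way, and using $\tau_i\le qd$, we get

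$$\|\tilde f_i-s_i\|_m^2\le C\Big(\frac{\eta\tau_i}{\sqrt d}+d\Lambda\eta^2\Big)\le C\varepsilon_i,\qquad\eta P(\tilde f_i)\le C\eta\sqrt{1+\tau_i+d\Lambda\eta^2}\le C\varepsilon_i.$$

Adding the constant $\frac12\|s_i\|_m^2$ to the objective turns it into

$$G_i(f)=\tfrac12\|f-s_i\|_m^2-\nu_i(f)+2C_1\eta P(f).\qquad(15)$$

Lemma 2(b) gives $G_i(\tilde f_i)\le C\varepsilon_i$. It also gives, for every candidate,

$$G_i(f)\ge\tfrac12\|f-s_i\|_m^2+C_1\eta P(f)-4C_1\eta.\qquad(16)$$

Since $G_i(\hat f_i)\le G_i(\tilde f_i)+\eta$, it follows that

$$\|\hat f_i-s_i\|_m^2+\eta P(\hat f_i)\le C\varepsilon_i.\qquad(17)$$

*Statement (1):* Expanding (10) gives the identity

$$\hat J_{ij}=\hat E[s_is_j]+\nu_j(\hat f_i)+\nu_i(\hat f_j)-\hat E[(\hat f_i-s_i)(\hat f_j-s_j)].$$

The first term is within $C\eta$ of $J_{ij}$ by Lemma 2(a). The next two are at most $C\varepsilon_i$ and $C\varepsilon_j$ in absolute value, by Lemma 2(b) and (17). The last is at most $C\sqrt{\varepsilon_i\varepsilon_j}$ in absolute value, by (17).

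*Statement (2):* If $i$ and $j$ are not adjacent, then $\tilde f_i$ uses no set containing $j$. The restricted minimum of $G_i$ is therefore at most $C\varepsilon_i$. The unrestricted minimum is at least $-4C_1\eta$ by (16).

*Statement (3):* Let $f$ use no set containing $j$, and write $\zeta=\zeta_{ij}$. We have $(s_i-f)^2\ge2\zeta(s_i-f)-\zeta^2$ and $E[2\zeta s_i-\zeta^2]=\gamma_{ij}^2$. Parts (a) and (c) of Lemma 2 give

$$\tfrac12\|f-s_i\|_m^2\ge\tfrac12\gamma_{ij}^2-C\eta-C_1\eta P(f).$$

Substituting this and Lemma 2(b) into (15) yields $G_i(f)\ge\frac12\gamma_{ij}^2-C\eta$. The unrestricted minimum is at most $C\varepsilon_i$. ∎

By (17), the functions $s_i$ are only estimated to accuracy $\sqrt{\varepsilon_i}$. In statement (1) two such errors are multiplied, and this is what produces the optimal power of $\kappa$.

**Corollary** *Let $\tau\le qd$ be an upper bound on all $\tau_i$; the choice $\tau=qd$ is always valid. Suppose that either*

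(i) *$|J_{ij}|\ge\kappa>0$ for all adjacent $i,j$, and put $\theta=\kappa$, or*

(ii) *$\gamma_{ij}\ge\gamma>0$ for all adjacent $i,j$, and put $\theta=\gamma^2$.*

*Then the graph can be recovered with probability at least $1-\delta$, in time polynomial in $N^q$ and the length of the data, from*

$$C\Big(\frac{1+\tau}{\theta^2}+\frac d\theta\log\frac2\theta\Big)\log\frac N\delta\;+\;\frac{Cd}{\theta^2}\Big(\frac{d^{3/2}}\theta\log^3\frac2\theta\Big)^q$$

*samples. In particular, for pairwise models in case (i),*

$$O\big(d\kappa^{-2}\log(N/\delta)+d^4\kappa^{-4}\log^6(2/\kappa)\big)$$

*samples suffice.*

*Proof:* In both cases $\gamma_{ij}\ge\theta$ on the edges, so by (7) all degrees are at most $2q/\theta^2$. We may therefore assume $d\le(1+2q/\theta^2)^q$. Choose

$$\eta^{-2}=C'\Big(\frac{1+\tau}{\theta^2}+\frac d\theta\log\frac2\theta\Big),$$

which is at most $CC'd/\theta^2$. Then $\Lambda\le C\log(2/\theta)+\log C'$, and

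$$\varepsilon_i\le\frac\theta{\sqrt{C'}}+\frac{C\theta(1+\log C')}{C'}.$$

For a large constant $C'$, all error terms in the Theorem are below $\theta/4$. In case (i) the edges are then the pairs with $|\hat J_{ij}|>\theta/2$. In case (ii) they are the pairs with $\Delta_{ij}>\theta/4$. The blocks use only $O(\log(N/\delta))$ additional samples. ∎

The scales $L_i$ need not be known. In the original units, let $L_i^*=\sum_{e\ni i}L_{ei}$. Suppose we only know a number $K\ge1$ with $L_i^*\le KJ_{ii}$ and an integer $\beta\ge1$ with $2^{-\beta}\le L_i^*\le2^\beta$. For quadratic factors $K=1$. Let the edges satisfy $|J_{ij}|\ge\kappa\sqrt{J_{ii}J_{jj}}$, and put $\theta=\kappa/8K$.

Start with $L_i=2^\beta$ for all $i$. Run the estimator, halve each $L_i$ whose normalized estimate satisfies $\hat J_{ii}\le1/4K$, and repeat until nothing changes. As long as all $L_i\ge L_i^*$, the errors are below $1/16K$. A halving therefore occurs only if $L_i^*\le KJ_{ii}\le L_i/2$, so the bounds remain valid and there are at most $2\beta N$ halvings. At the end $L_i\le8KJ_{ii}$, so every edge has normalized strength at least $\theta$.

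Each event in Lemmas 1 and 2 depends on at most two of the $L_i$, because the moment coordinates are invariant under rescaling. A union bound over their dyadic values thus lets all runs share one sample. The Corollary then holds with $\log(N\beta/\delta)$ in place of $\log(N/\delta)$.

## 4 Examples

**Example 1** Take any connected graph of maximal degree $d-1$, and let

$$U(\mathbf x)=\phi_1(x_1)+\sum_{\text{edges }(i,j)}\phi_{ij}(x_i-x_j),$$

where the functions $\phi$ are unknown and satisfy $\alpha\le\phi''\le1$. Models of this kind serve as smoothness priors and as random interfaces. They can be badly conditioned: on a path the variance of $x_N$ is at least $N$. We can take $L_i=d$ and $\kappa=\alpha/d$. The graph is thus recovered from $O(d^3\alpha^{-2}\log N)$ samples, plus a polynomial in $d/\alpha$. ∎

**Example 2** If the decomposition (1) is invariant under a transitive group of permutations, then all loads are equal, and $\tau_i\le q$ by (6). Whenever the loads are bounded and $d\le1/(\kappa\log(2/\kappa))$, the leading term in the Corollary is $O(\kappa^{-2}\log N)$, with no factor $d$. This order is optimal over the models with bounded loads. It is already needed to locate a single Gaussian edge of strength $\kappa\le\frac12$ (Wang et al., 2010; Kelner et al., 2020).

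In an arbitrary model, (6) shows that at least 99% of the nodes have $\tau_i\le100q$. Under the same condition on $d$, statement (1) classifies all pairs of these nodes correctly with the same leading term. ∎

**Example 3** A connected Gaussian model with $\mathbf J=\mathbf I+\mathbf R$ has the form (1) with $q=2$ if and only if $\lambda_{max}(|\mathbf R|)\le1$. For necessity, note that the Hessians of the factors write $\mathbf J$ as a sum of positive semidefinite blocks of size at most two. These stay positive semidefinite when their off-diagonal entries are made negative. For sufficiency, let $\mathbf u>0$ be the Perron vector of $|\mathbf R|$ and take

$$V_{ij}=\tfrac12|R_{ij}|\Big(\sqrt{u_j/u_i}\,x_i+\mathrm{sign}(R_{ij})\sqrt{u_i/u_j}\,x_j\Big)^2,\qquad V_k=\tfrac12\big(1-\lambda_{max}(|\mathbf R|)\big)x_k^2.$$

The variance bound of Property 1 has no pairwise analogue just above this threshold. For $\frac12<r<1$ and $t>0$, consider

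$$U=\tfrac12\sum_{k=1}^3x_k^2+r(x_1x_2+x_1x_3+x_2x_3)+\tfrac t2\sum_{k=1}^3(x_{k+3}-x_k)^2.$$

The matrix $|\mathbf R|$ is similar to a non-negative matrix with row sums $1$ and $(2r+t)/(1+t)$. Hence $\lambda_{max}(|\mathbf R|)\le1+1/(1+t)$. In any representation $\partial_1U=\sum_jf_j(x_1,x_j)$, the term $f_2$ equals $rx_2$ plus a function of $x_1$. Therefore

$$E[f_2^2]\ge r^2\,\mathrm{Var}(x_2\mid x_1)=\frac{r^2}{1-r^2},$$

which diverges as $r\to1$ with $t$ fixed. Our pairwise bounds thus break down at the same threshold as the Bethe free energy. The Theorem still covers this model with $q=3$. ∎

## 5 Conclusions and future research

The local bounds that keep the Bethe free energy of a pairwise normalizable Gaussian model finite have a counterpart for general smooth log-concave factors. Each factor has local energy at most $q$, and this limits its complexity in the moment coordinates of its own marginal. As a result, these networks can be learned in polynomial time from logarithmically many samples. No parametric form, bound on the variables, or eigenvalue or incoherence condition is needed.

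The bounds are not optimal in every parameter. When some nodes carry a load of order $d$, the leading term exceeds the known lower bound by a factor $d$. Since the average load is at most $q$, it may be possible to remove this factor by learning the lightly loaded nodes first. For edges whose mixed derivative averages to zero we obtain the power $\gamma^{-4}$, and we do not know whether $\gamma^{-2}$ is attainable. The term that does not depend on $N$ has not been optimized, and the estimator has not been tested numerically.

Convexity is used to control the individual factors, while the basic inequality (13) needs only the upper bound on the curvature. A natural next step is to find non-convex factors for which the local energies remain bounded.
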